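# Exact credible intervals and bands in nonparametric regression with a fixed prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist coverage of credible sets for a regression function of known Hölder smoothness $\alpha$, in the white noise model for $\alpha>0$ and in the regular fixed design model for $\alpha>1$. We construct proper priors, independent of the sample size, for which the value of the function at a point satisfies a Bernstein–von Mises theorem, uniformly over Hölder balls. The ordinary credible intervals then have asymptotically exact coverage. Their length exceeds the minimax rate by a factor that may diverge arbitrarily slowly, but cannot be bounded. At the cost of a logarithmic factor, the theorem extends to all bands for the function and its derivatives of order less than $\alpha$. In the white noise model, no fixed centred Gaussian prior gives uniformly exact intervals.

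*Keywords:* Bayesian inference; Nonparametric regression; Bernstein–von Mises theorem; Credible bands; Matching prior

## 1. Introduction and main results

Let $f$ be an unknown function on $[0,1]$. In the fixed design model we observe

$$Y_i=f(x_i)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

for known points $x_i\in[(i-1)/n,i/n]$ and independent standard normal errors $Z_i$. Its continuous counterpart is the white noise model

$$dY(x)=f(x)\,dx+n^{-1/2}\,dZ(x),\tag{1.2}$$

where $Z$ is a Brownian motion. A prior $\Pi$ is the law of a process $W$ with continuous paths. We call it *fixed* if it does not depend on $n$. We write $\hat f=\mathrm E(W\mid Y)$ for the posterior mean and $P_f$ for the law of the data under $f$. The credible interval $C_\eta(x)$ of level $\eta\in(0,1)$ runs from the $(1-\eta)/2$ quantile to the $(1+\eta)/2$ quantile of the posterior distribution of $W(x)$.

Sniekers and van der Vaart (2015) determined the coverage of this interval in model (1.1) for a scaled Brownian motion prior. If the prior oversmooths, the coverage can tend to zero. If it undersmooths, the bias is negligible, but the sampling variance of $\hat f(x)$ is asymptotically half the posterior variance. A 95% interval then has limiting coverage 99.4%. Undersmoothing thus gives valid intervals, but not the Bernstein–von Mises theorem, which says that the posterior and sampling distributions agree. We ask whether any fixed prior can make them agree at a nonparametric rate.

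The known results suggest a negative answer. Cox (1993) and Freedman (1999) found that the Bernstein–von Mises theorem fails for Gaussian priors and the $L_2$-norm. Leahu (2011) recovered it for Gaussian priors too diffuse to live on $L_2$. The mismatch of variances appears for irregular linear functionals in Knapik et al. (2011), for bands in Yang et al. (2017), and for variational posteriors in Travis and Ray (2023).

The closest positive results are of two kinds. Castillo and Nickl (2013, 2014) proved Bernstein–von Mises theorems for fixed priors in weak norms, at the rate $n^{-1/2}$. These give exact credible sets defined through the weak norms. They do not apply to $C_\eta(x)$ or to balls in the supremum norm, because point evaluation is not continuous in those norms. Bontemps (2011) and Yano and Kato (2020) use nearly flat priors on spaces whose dimension is chosen as a function of $n$, so the prior changes with the sample size.

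We show that the answer is positive. Let $R$ be the largest integer strictly smaller than $\alpha$, and let $\|f\|_\alpha$ be the sum of the $C^R$-norm of $f$ and the Hölder constant of order $\alpha-R$ of $f^{(R)}$. We say that a prior has the *pointwise Bernstein–von Mises property* if there are numbers $\sigma_n(x)>0$ such that

$$\mathrm E_f\sup_u\big|\Pi\big(W(x)-\hat f(x)\le u\sigma_n(x)\mid Y\big)-\Phi(u)\big|\to0,\tag{1.3}$$

$$\sup_u\big|P_f\big(f(x)-\hat f(x)\le u\sigma_n(x)\big)-\Phi(u)\big|\to0,\tag{1.4}$$

uniformly in $x\in[0,1]$ and $\|f\|_\alpha\le L$, for every $L$. This implies that $P_f(f(x)\in C_\eta(x))\to\eta$ for every $\eta$, with the same uniformity.

**Theorem 1.1.** *Consider model (1.2) with $\alpha>0$, or model (1.1) with $\alpha>1$.*

- *For every sequence $M_n\to\infty$ there is a fixed prior that has the pointwise Bernstein–von Mises property with $\sup_x\sigma_n(x)=O(M_nn^{-\alpha/(2\alpha+1)})$.*
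- *For every prior with this property, $n^{\alpha/(2\alpha+1)}\sigma_n(x)\to\infty$ for all $x$.*
- *In model (1.2), for a fixed centred Gaussian prior, there are no $x$, $\eta$ and $L>0$ such that $P_f(f(x)\in C_\eta(x))\to\eta$ uniformly in $\|f\|_\alpha\le L$.*

The first assertion is the main one. The second shows that its rate is sharp, and is a version of known restrictions on asymptotically unbiased estimation (Low, 1995; Pfanzagl, 2000). The third shows that no other centred Gaussian process repairs the mismatch found for Brownian motion.

The agreement can be extended from a single point to the whole function. Let $\mathcal T=\{0,\dots,R\}\times[0,1]$, and let $\mathcal B$ be the class of all sets

$$\big\{g\in C^R[0,1]:\ l(r,x)\le g^{(r)}(x)\le u(r,x)\text{ for all }(r,x)\in\mathcal T\big\},$$

where $l,u:\mathcal T\to[-\infty,\infty]$ are arbitrary.

**Theorem 1.2.** *Consider model (1.2) with $\alpha>0$, or model (1.1) with $\alpha>1$. There are a fixed prior on $C^R[0,1]$ and centred Gaussian processes $G_n$, not depending on $f$, such that*

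$$\mathrm E_f\sup_{B\in\mathcal B}\big|\Pi(W-\hat f\in B\mid Y)-P(G_n\in B)\big|\to0,$$

$$\sup_{B\in\mathcal B}\big|P_f(f-\hat f\in B)-P(G_n\in B)\big|\to0,$$

*uniformly in $\|f\|_\alpha\le L$, for every $L$.*

*Moreover, let $r\le R$, let $I_n\subset[0,1]$ be nonempty deterministic sets, and let $\hat\rho_n$ be the posterior $\eta$-quantile of $\sup_{I_n}|W^{(r)}-\hat f^{(r)}|$. Then, with the same uniformity and a constant $b=b(\alpha)$,*

$$P_f\Big(\sup_{I_n}|f^{(r)}-\hat f^{(r)}|\le\hat\rho_n\Big)\to\eta,\qquad \hat\rho_n=O_{P_f}\big(n^{-(\alpha-r)/(2\alpha+1)}(\log n)^b\big).$$

One posterior therefore gives exact intervals and exact bands at all levels, without inflation or recalibration. To our knowledge these are the first Bernstein–von Mises theorems for a fixed prior that apply to point evaluation, or to the supremum norm, uniformly over a Hölder ball.

The priors are wavelet series with independent coefficients. A Gaussian coefficient with shrinkage factor $c$ has posterior variance $c/n$, while its posterior mean has the smaller sampling variance $c^2/n$. For Brownian motion $c$ has the profile $(1+u^2)^{-1}$ across frequencies, and $\int c^2/\int c=1/2$. A coefficient with a bimodal prior can err in the other direction: the noise selects a mode, after which the posterior is overconfident. We combine the two types so that these errors cancel at every signal-to-noise ratio.

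The priors depend on $\alpha$. The length of honest intervals cannot adapt over Hölder balls in any case (Low, 1997). We make no claim about $L_2$-balls or approximation in total variation, and we have not optimised the constants or the exponent $b$, which are large.

Section 2 establishes the cancellation. Section 3 defines the prior and bounds the bias and the two variances. Section 4 treats the fixed design and proves the theorems. We write $x\lesssim y$ if $x\le Cy$ for a constant that depends only on $\alpha$, $L$ and the prior, and $x\asymp y$ if also $y\lesssim x$.

## 2. Understanding the posterior of a coefficient

Put $q=(2R+1)/(2\alpha+1)<1$ and

$$\kappa=(1-q)/5,\qquad\lambda=1-3\kappa,\qquad\gamma=1-4\kappa,$$

so that $q<\gamma<\lambda<1$.

Suppose that we observe $y=\vartheta+Z$ with $Z$ standard normal. Give $\vartheta$ the law of $\sqrt t\,(a\varepsilon+N)$, where $t>0$, $a\ge0$, $\varepsilon$ is a uniform random sign and $N$ is an independent standard normal variable. Define

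$$c=\frac t{1+t},\qquad d=\frac{a\sqrt t}{1+t},\qquad\text{so that }d^2=a^2c(1-c).$$

Conditioning on $\varepsilon$ shows that the posterior is the law of

$$cy+d\varepsilon+\sqrt c\,N,\qquad P(\varepsilon=\pm1\mid y)\propto e^{\pm dy},\tag{2.1}$$

with $N$ again standard normal and independent of $\varepsilon$. Its mean and variance are

$$\mu(y)=cy+d\tanh(dy),\qquad\mu'(y)=c+d^2\operatorname{sech}^2(dy).$$

We compare the sampling variance of the posterior mean with the expected posterior variance at $\vartheta=0$:

$$S(a,t)=\mathrm E\mu(Z)^2,\qquad V(a,t)=\mathrm E\mu'(Z).$$

With $\chi(d)=\mathrm E\operatorname{sech}^2(dZ)$, Gaussian integration by parts gives

$$S=c^2+2cd^2\chi(d)+d^2(1-\chi(d)),\qquad V=c+d^2\chi(d).\tag{2.2}$$

Only two values of $a$ will occur, so we let constants depend on $a$. By (2.2), both $S$ and $V$ are $O(c)$, are equal to $1+O(1/t)$, and are Lipschitz functions of $\log t$. Also $V\ge c$. The next lemma controls the effect of a nonzero $\vartheta$.

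**Lemma 2.1.** *With $\beta=|\vartheta|/(1+t)$,*

$$|\mathrm E_\vartheta\mu(y)-\vartheta|\lesssim\beta,\qquad|\operatorname{var}_\vartheta\mu(y)-S|+|\mathrm E_\vartheta\mu'(y)-V|\lesssim c\beta.$$

*Proof.* We have $|\mu(\vartheta+Z)-c\vartheta-\mu(Z)|\le d^2|\vartheta|=a^2c\beta$. Since $\mathrm E\mu(Z)=0$ and $(1-c)|\vartheta|=\beta$, the first bound follows. The standard deviations of $\mu(\vartheta+Z)$ and $\mu(Z)$ differ by at most $a^2c\beta$, and both are at most $c+d\lesssim1$. Finally, $|\mu'(\vartheta+Z)-\mu'(Z)|\le d^3|\vartheta|\lesssim c\beta$. ∎

The construction rests on the following exact identity.

**Lemma 2.2.** *There are $a_0>0$ and a random pair $(A,U)$ in $\{0,a_0\}\times\mathbb R$, where $U$ has a density bounded by a multiple of $e^{-\lambda|u|}$, such that*

$$\mathrm E\,S(A,te^{-U})=\mathrm E\,V(A,te^{-U})=:v(t)\qquad\text{for all }t>0.$$

*Furthermore, $t\wedge1\lesssim v(t)\lesssim(t\wedge1)^\lambda$.*

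*Proof.* Let $D_a(u)=S(a,e^u)-V(a,e^u)$, and let $\ell(u)=e^u/(1+e^u)^2$, which equals $c(1-c)$ at $t=e^u$. By (2.2),

$$D_a=\ell\,\Big[a^2\big(1-2(1-c)\chi(a\sqrt\ell)\big)-1\Big].$$

In particular $D_0=-\ell$. As $a\to\infty$, the function $a^{-2}D_a-\ell$ tends to zero pointwise. For $a\ge1$ it is bounded in absolute value by $3\ell(u)\le3e^{-|u|}$. Since $\lambda<1$, dominated convergence gives an $a_0$ with

$$\int|a_0^{-2}D_{a_0}(w)-\ell(w)|\,e^{\lambda|w|}\,dw<\int\ell(w)\,e^{-\lambda|w|}\,dw.$$

Let $h(u)=e^{-\lambda|u|}$, and note that $e^{-\lambda|w|}\le h(u-w)/h(u)\le e^{\lambda|w|}$. Hence the convolutions

$$p_0=D_{a_0}*h,\qquad p_1=\ell*h$$

are both positive and bounded by a multiple of $h$. With $C=\int(p_0+p_1)$, give $(A,U)$ the density $p_0/C$ on $\{A=0\}$ and $p_1/C$ on $\{A=a_0\}$. Because convolution is commutative,

$$C\,\mathrm ED_A(u-U)=(-\ell*D_{a_0}*h+D_{a_0}*\ell*h)(u)=0.$$

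This is the identity. The bounds follow from $v(t)\asymp\mathrm E(1\wedge te^{-U})$ and $\int(1\wedge te^{-u})e^{-\lambda|u|}\,du\lesssim(t\wedge1)^\lambda$. ∎

We cannot use the law of $(A,U)$ as a hyperprior, because the data would update it. Instead we give different coefficients different deterministic values of $(A,U)$, and arrange the basis so that each point evaluation averages over them.

For $m$ a power of two, let $H=H^{(m)}$ be an $m\times m$ Hadamard matrix. Its entries are $\pm1$, and $m^{-1/2}H$ is orthogonal.

**Lemma 2.3.** *For every power of two $m$ there are pairs $(a_k,\rho_k)\in\{0,a_0\}\times[1/m,m]$, $k\le m$, such that for $F\in\{S,V\}$, all $t>0$ and all $l,l'\le m$,*

$$\Big|\frac1m\sum_{k=1}^mH_{kl}H_{kl'}F(a_k,t\rho_k)-v(t)1_{l=l'}\Big|\lesssim m^{-\kappa}(t\wedge1)^\gamma.\tag{2.3}$$

*The constant does not depend on $m$.*

*Proof.* For bounded $m$ we may take $a_k=0$ and $\rho_k=1$, so assume that $m$ is large. Let $(a_k,U_k)$ be independent copies of $(A,U)$, and let $\rho_k$ be the point of $[1/m,m]$ nearest to $e^{-U_k}$. Denote the average in (2.3) by $T(t)$.

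Orthogonality gives $\mathrm ET(t)=1_{l=l'}\mathrm EF(a_1,t\rho_1)$. Since $\rho_1\le1\vee e^{-U_1}$, we have $\mathrm EF(a_1,t\rho_1)\lesssim(t\wedge1)^\lambda$. By Lemma 2.2 this expectation also differs from $v(t)$ by at most a multiple of $P(|U|>\log m)\lesssim m^{-\lambda}$. As $\lambda=\kappa+\gamma$,

$$|\mathrm ET(t)-v(t)1_{l=l'}|\lesssim m^{-\lambda}\wedge(t\wedge1)^\lambda\le m^{-\kappa}(t\wedge1)^\gamma.$$

The summands of $T(t)$ are $O(1/m)$, and its variance is $O((t\wedge1)^\lambda/m)$. For $t\ge1/m$, Bernstein's inequality yields

$$P\big(|T(t)-\mathrm ET(t)|>m^{-\kappa}(t\wedge1)^\lambda\big)\le2\exp(-m^{1-2\kappa-\lambda}/C)=2\exp(-m^\kappa/C).$$

Take a union bound over $F,l,l'$ and over a grid in $[1/m,m^2]$ with spacing $1/m$ in $\log t$. For some realisation, none of these deviations occurs. Moving off the grid changes $T-\mathrm ET$ by $O(1/m)$, and $1/m\le m^{-\kappa-\lambda}$. For $t\ge m^2$ we have $F(a_k,t\rho_k)=1+O(1/m)$, so again $T-\mathrm ET=O(1/m)$. This proves (2.3) for $t\ge1/m$.

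Apply this with $F=V$, $l=l'$ and $t=1/m$. Since $V(a_k,\rho_k/m)\ge\rho_k/(2m)$, we obtain $m^{-1}\sum_k\rho_k\lesssim m^{1-\lambda}$. For $t<1/m$ it follows that

$$|T(t)|+v(t)\lesssim tm^{1-\lambda}+t^\lambda\lesssim t^\lambda\le m^{-\kappa}t^\gamma.\qquad∎$$

## 3. Bias and variance

### 3.1. The prior

Let $m_j\uparrow\infty$ be a sequence of powers of two such that, for some $p$,

$$m_j\lesssim(j/i)^p\,m_i\qquad(1\le i\le j).\tag{3.1}$$

Take an orthonormal wavelet basis $(\psi_{jl})_{j\ge j_0}$ of $L_2[0,1]$ as in Cohen et al. (1993). We choose it of class $C^{R+1}$, with scaling spaces that contain the polynomials of degree $R$. The initial scaling functions are listed as the lowest level, so that level $j$ has $2^j$ or $2^{j+1}$ elements. We take $j_0$ so large that $m_j\le2^j$ for all $j\ge j_0$. The supports within a level have bounded overlap, and

$$\|\psi_{jl}^{(r)}\|_\infty\lesssim2^{j(r+1/2)}\quad(r\le R+1),\qquad|\langle f,\psi_{jl}\rangle|\lesssim2^{-j(\alpha+1/2)}.$$

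Here and below $\|f\|_\alpha\le L$.

Divide level $j$ into blocks of $m_j$ wavelets, and within each block put $\phi_{jk}=m_j^{-1/2}\sum_lH_{kl}\psi_{jl}$, in the manner of wavelet packets. This is again an orthonormal basis. Each point lies in the supports of $O(m_j)$ functions of level $j$, and

$$\|\phi_{jk}^{(r)}\|_\infty\lesssim m_j^{-1/2}2^{j(r+1/2)},\qquad|\langle f,\phi_{jk}\rangle|\lesssim m_j^{1/2}2^{-j(\alpha+1/2)}.\tag{3.2}$$

In each block, attach to the functions $\phi_{jk}$ the pairs $(a_{jk},\rho_{jk})$ of Lemma 2.3 with $m=m_j$. The prior is the law of

$$W=\sum_{j,k}\tau_j\sqrt{\rho_{jk}}\,(a_{jk}\varepsilon_{jk}+N_{jk})\,\phi_{jk},\qquad\tau_j=m_j^3\,2^{-j(\alpha+1/2)},\tag{3.3}$$

with independent random signs $\varepsilon_{jk}$ and standard normal variables $N_{jk}$. The $C^R$-norm of level $j$ has root mean square $O(m_j^4\sqrt j\,2^{-j(\alpha-R)})$. The series therefore converges almost surely in $C^R$, and $\mathrm E\|W\|_{C^R}^2<\infty$. By (3.2), the expansion of $f$ also converges in $C^R$.

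### 3.2. Moments in the white noise model

In model (1.2) we observe independent variables $y_{jk}=\sqrt n\int\phi_{jk}\,dY=\vartheta_{jk}+Z_{jk}$, where $\vartheta_{jk}=\sqrt n\langle f,\phi_{jk}\rangle$. Under the posterior, the variables $\sqrt n\langle W,\phi_{jk}\rangle$ are independent and have the law (2.1), with

$$a=a_{jk},\qquad t=t_j\rho_{jk},\qquad\text{where }t_j=n\tau_j^2.$$

We give the quantities of Section 2 the corresponding subscripts.

Let $J$ be the largest $j$ with $t_j\ge1$. Then $t_J\asymp1$, $J\asymp\log n$, and $J\le\log_2n$ for large $n$. Define

$$\delta=m_J^{-\kappa},\qquad\nu_r=2^{J(r+1/2)}n^{-1/2},\qquad|g|_n=\max_{r\le R}\|g^{(r)}\|_\infty/\nu_r.$$

Since $2^{J(2\alpha+1)}\asymp nm_J^6$,

$$\nu_r\lesssim m_J^3\,n^{-(\alpha-r)/(2\alpha+1)}.\tag{3.4}$$

The Gaussian process in Theorem 1.2 will be

$$G_n=n^{-1/2}\sum_{j,k}\sqrt{v(t_j)}\,N_{jk}\phi_{jk}.$$

For $z=(r,x)\in\mathcal T$, put $w_{jk}(z)=2^{-J(r+1/2)}\phi_{jk}^{(r)}(x)$. We consider three choices of a random function $g$: the function $W-\hat f$ given $Y$, the function $\hat f-\mathrm E_f\hat f$ under $P_f$, and $G_n$. In each case

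$$X(z):=g^{(r)}(x)/\nu_r=\sum_{j,k}w_{jk}(z)\,\xi_{jk},\tag{3.5}$$

with independent centred variables $\xi_{jk}$. In the first two cases, (2.1) and $d\le a\sqrt c$ give

$$|\xi_{jk}|\lesssim\sqrt{c_{jk}}\,(1+|N_{jk}|)\tag{3.6}$$

for standard normal variables $N_{jk}$, with a constant independent of $Y$.

**Lemma 3.1.** *The following bounds hold uniformly in $z,z'\in\mathcal T$ and $\|f\|_\alpha\le L$. The sums in (i)–(iii) run over the levels $j\le j_1$, for any $j_1\in[J,\infty]$.*

(i) *The covariance $\Gamma(z,z')=\sum w_{jk}(z)w_{jk}(z')v(t_j)$ satisfies $\Gamma(z,z)\asymp1$.*

(ii) *Both $\sum w_{jk}(z)w_{jk}(z')\operatorname{var}_f\mu_{jk}(y_{jk})$ and $\sum w_{jk}(z)w_{jk}(z')\mathrm E_f\mu_{jk}'(y_{jk})$ equal $\Gamma(z,z')+O(\delta)$.*

(iii) *$\sum w_{jk}(z)^2c_{jk}\lesssim1$ and $\sup_{j,k}w_{jk}(z)^2c_{jk}\lesssim\delta^2$.*

(iv) *$|\mathrm E_f\hat f-f|_n\lesssim\delta$.*

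(v) *For some $\theta>0$, in all three cases of (3.5),*
$$\mathrm E\sup_z\Big|\sum_kw_{jk}(z)\xi_{jk}\Big|\lesssim m_J\sqrt J\,2^{-\theta|j-J|}.$$

*Proof.* Put $\omega_j=2^{j-J}$ for $j\le J$ and $\omega_j=2^{(j-J)(2R+1)}$ for $j>J$. By (3.2),

$$w_{jk}^2\lesssim\omega_j/m_j,\qquad\sum_kw_{jk}^2\lesssim\omega_j,\qquad\sum_k|w_{jk}|\lesssim\sqrt{m_j\omega_j}.$$

By (3.1), the ratios $m_j/m_J$ and $t_j/2^{-(j-J)(2\alpha+1)}$, and their reciprocals, are bounded by a polynomial in $|j-J|$. In particular $t_j\gtrsim1$ for $j\le J$. Since $\gamma>q$, there is also a $\theta>0$ with

$$\omega_j(t_j\wedge1)^\gamma\lesssim2^{-4\theta|j-J|}.\tag{3.7}$$

This geometric decay allows us to replace powers of $m_j$ by the same powers of $m_J$ in the bounds below.

(i) The upper bound follows from (3.7) and Lemma 2.2. For the lower bound, let $K(x,y)=\sum_{j\le J}\sum_k\phi_{jk}(x)\phi_{jk}(y)$. This is the projection kernel of a scaling space. It vanishes for $|x-y|>C2^{-J}$ and reproduces polynomials of degree $R$. Hence

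$$r!=\int\partial_x^rK(x,y)\,(y-x)^r\,dy\lesssim2^{-J(r+1/2)}\|\partial_x^rK(x,\cdot)\|_2=\Big(\sum_{j\le J}\sum_kw_{jk}(z)^2\Big)^{1/2}.$$

It remains to use $v(t_j)\gtrsim1$ for $j\le J$.

(ii) and (iii) Express the $\phi_{jk}$ in terms of the $\psi_{jl}$. Only boundedly many wavelets of each level contribute at $z$ or $z'$. Lemma 2.3 therefore gives, for $F\in\{S,V\}$,

$$\Big|\sum_kw_{jk}(z)w_{jk}(z')\big(F(a_{jk},t_j\rho_{jk})-v(t_j)\big)\Big|\lesssim m_j^{-\kappa}\omega_j(t_j\wedge1)^\gamma.$$

The sum over $j$ is $O(\delta)$. This proves (ii) for $f=0$. Since $c\le V$, it also proves the first part of (iii). The second part follows from $c_{jk}\le1\wedge m_jt_j\le m_j^\gamma(t_j\wedge1)^\gamma$, which gives $w_{jk}^2c_{jk}\lesssim m_J^{\gamma-1}=\delta^4$.

For general $f$, (3.2) gives $|\vartheta_{jk}|\lesssim m_j^{-5/2}\sqrt{t_j}$. Since $\rho_{jk}\ge1/m_j$,

$$\beta_{jk}\lesssim m_j^{-3/2}\frac{\sqrt{t_j}}{1+t_j}\lesssim m_J^{-3/2}.\tag{3.8}$$

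By Lemma 2.1, the Cauchy–Schwarz inequality and (iii), the sums in (ii) differ from their values at $f=0$ by $O(m_J^{-3/2})=O(\delta)$.

(iv) By Lemma 2.1 and the first bound in (3.8), the normalised bias is at most a multiple of

$$\sum_{j,k}|w_{jk}(z)|\,\beta_{jk}\lesssim\sum_jm_j^{-1}\sqrt{\omega_j(t_j\wedge1)}\lesssim m_J^{-1}\le\delta.$$

(v) Both $c_{jk}$ and $v(t_j)$ are $O(m_j(t_j\wedge1)^\gamma)$, and $\mathrm E\max_k|N_{jk}|\lesssim\sqrt j$. The expectation is thus at most a multiple of $m_j\sqrt j\,\{\omega_j(t_j\wedge1)^\gamma\}^{1/2}$. Now apply (3.7). ∎

## 4. Coverage

We first show that the fixed design gives almost the same posterior as the white noise model. We couple the models as in Brown and Low (1996), by setting $Z_i=\sqrt n\,(Z(i/n)-Z((i-1)/n))$. The localisation in the proof uses the prior mass argument of Ghosal et al. (2000).

**Lemma 4.1.** *Let $\alpha>1$. Let $\Pi_1,\Pi_2$ be the posteriors for the prior (3.3) in models (1.1) and (1.2), with means $\hat f_1,\hat f_2$. There is an $\epsilon>0$ such that*

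$$\|\Pi_1-\Pi_2\|_{TV}+|\hat f_1-\hat f_2|_n\lesssim n^{-\epsilon}$$

*with probability tending to one, uniformly in $\|f\|_\alpha\le L$.*

*Proof.* Fix $\epsilon>0$ with $4\epsilon<(\alpha-1)\wedge\frac13$, and put $T=n^{1/6}$. Bounds on random quantities in this proof hold with probability tending to one, uniformly in $f$.

We may restrict to parameters $g$ whose expansion converges in $C^1$. Write $h=g-f$ and $Z(h)=\int h\,dZ$, and let $\bar h$ be the step function equal to $h(x_i)$ on $((i-1)/n,i/n]$. The log likelihood ratios of $g$ to $f$ are

$$\Lambda_1=\sqrt n\,Z(\bar h)-\tfrac n2\|\bar h\|_2^2,\qquad\Lambda_2=\sqrt n\,Z(h)-\tfrac n2\|h\|_2^2.$$

*The normalising constants.* Let $\mathcal U=\{\|h\|_\infty\le n^{-1/3}\}$, and choose $1/(3\alpha)<s<1/3$. The levels with $2^j>n^s$ contribute $o(n^{-1/3})$ to $\|h\|_\infty$ with prior probability tending to one. Each of the $O(n^s)$ remaining coefficients lies within $1/n$ of that of $f$ with prior probability $\gtrsim1/n$, because $|\langle f,\phi_{jk}\rangle|\lesssim\tau_j\sqrt{\rho_{jk}}\lesssim1$. Hence $\Pi(\mathcal U)\ge e^{-T^2}$ for large $n$.

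The average of $\Lambda_i$ under $\Pi(\cdot\mid\mathcal U)$ is normal, with mean at least $-T^2/2$ and variance at most $T^2$. Jensen's inequality gives

$$\int e^{\Lambda_i}\,d\Pi\ge e^{-2T^2},\qquad i=1,2.\tag{4.1}$$

*Comparison of the likelihoods.* Write $g_j$ for the component of $g$ at level $j$. Put $\bar\tau_j=\sqrt{m_j}\,\tau_j$ and

$$\mathcal G=\big\{g:\ \|g_j\|_2\le K\bar\tau_j(2^{j/2}+T)\text{ for all }j\big\}.$$

For a large constant $K$ we have $f\in\mathcal G$ and, by Gaussian concentration, $\Pi(\mathcal G^c)\le e^{-10T^2}$. On $\mathcal G$ we have $\|h'\|_2\lesssim\sum_j2^j\|h_j\|_2\lesssim T$, since $\alpha>1$. Therefore

$$n\big|\|\bar h\|_2^2-\|h\|_2^2\big|\le\int|(h^2)'|\lesssim T\|h\|_2.\tag{4.2}$$

Next, $\sum_l\|\bar\psi_{jl}-\psi_{jl}\|_2^2\lesssim2^j(1\wedge2^j/n)^2$. The Cauchy–Schwarz inequality within each level gives

$$\mathrm E\sup_{\mathcal G}\sqrt n\,|Z(\bar h-h)|\lesssim\sqrt n\sum_jm_j^{7/2}2^{-j\alpha}(2^{j/2}+T)\Big(1\wedge\frac{2^j}n\Big)\lesssim n^{-4\epsilon}.\tag{4.3}$$

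In the last step we used $1\wedge u\le u^{1/2+4\epsilon}$ for the term with $2^{j/2}$, and $1\wedge u\le u$ for the term with $T$.

*Localisation.* Split $\sqrt n\,Z(h)$ at $2^j=T^2$. The lower levels span a space of dimension $O(T^2)$, and contribute at most $C\sqrt n\,T\|h\|_2$. The supremum over $\mathcal G$ of the contribution of the higher levels has expectation at most a multiple of

$$\sqrt n\sum_{2^j>T^2}2^j\bar\tau_j=o(T^2).$$

Together with (4.2) and (4.3), this shows that on $\mathcal G$

$$\Lambda_i\le C\sqrt n\,T\|h\|_2+T^2-\tfrac n2\|h\|_2^2.$$

Let $\mathcal G_0=\{g\in\mathcal G:\|h\|_2\le K'n^{-1/3}\}$. For large $K'$ we obtain $\Lambda_i\le-10T^2$ on $\mathcal G\setminus\mathcal G_0$. On $\mathcal G^c$, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\mathrm E_f\int_{\mathcal G^c}(1+\|g\|_{C^R})\,e^{\Lambda_i}\,d\Pi\lesssim e^{-5T^2}.$$

By Markov's inequality and (4.1),

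$$\int_{\mathcal G_0^c}(1+\|g\|_{C^R})\,d\Pi_i\lesssim e^{-2T^2}.\tag{4.4}$$

On $\mathcal G_0$ we have $|\Lambda_1-\Lambda_2|\lesssim n^{-2\epsilon}$, by (4.2) and (4.3). Hence $d\Pi_1/d\Pi_2=1+O(n^{-2\epsilon})$ on $\mathcal G_0$, which with (4.4) gives the bound in total variation.

Finally, $|\hat f_1-\hat f_2|_n\le\int|g-\hat f_2|_n\,d|\Pi_1-\Pi_2|$. By Lemma 3.1(v), the integral over $\mathcal G_0$ is $O(n^{-2\epsilon}m_J\sqrt J)=O(n^{-\epsilon})$. By Lemma 3.1(iv) and (v), we have $|g-\hat f_2|_n\lesssim\sqrt n\,(1+\|g\|_{C^R})$. The integral over $\mathcal G_0^c$ is therefore negligible by (4.4). ∎

**Proof of Theorem 1.1.** For the first assertion, choose integers $i_k$ with $i_{k+1}\ge2i_k$, so large that $M_n\ge8^k$ for $n\ge2^{i_k}$. Put $m_j=2^k$ for $i_k\le j<i_{k+1}$, and $m_j=1$ for $j<i_1$. Then (3.1) holds with $p=1$, and $m_J^3\le M_n$ for large $n$. Let $\sigma_n^2(x)=\operatorname{var}G_n(x)$. By Lemma 3.1(i) and (3.4),

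$$\sigma_n(x)\asymp\nu_0\lesssim M_nn^{-\alpha/(2\alpha+1)}.$$

Consider model (1.2) and $z=(0,x)$. In the first two cases of (3.5), the third absolute moments of the summands add up to $O(\delta)$, by (3.6) and Lemma 3.1(iii). The sampling variance of $X(z)$ is $\Gamma(z,z)+O(\delta)$. The posterior variance $\sum w_{jk}(z)^2\mu_{jk}'(y_{jk})$ has mean $\Gamma(z,z)+O(\delta)$, and its variance is at most a multiple of $\sum w_{jk}(z)^4c_{jk}^2\lesssim\delta^2$.

Since $\delta\to0$, the Berry–Esseen theorem and the bias bound of Lemma 3.1(iv) give (1.3) and (1.4). Lemma 4.1 transfers them to model (1.1).

For the other two assertions, let $\varphi$ be smooth and compactly supported with $\varphi(0)=1$. For $0<u\le1$ put $f_u=u\,\varphi((\cdot-x)/u^{1/\alpha})$. Then $f_u(x)=u$ and $\|f_u\|_\alpha\lesssim1$. In both models,

$$\|P_{f_u}-P_0\|_{TV}\lesssim\sqrt n\,u^{1+1/(2\alpha)}+u.\tag{4.5}$$

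Suppose that $\sigma_n(x)=O(n^{-\alpha/(2\alpha+1)})$ along a subsequence, and take $u=\epsilon\sigma_n(x)$. By (1.4), the probability of $\{\hat f(x)\ge0\}$ tends to $1/2$ under $P_0$ and to $\Phi(\epsilon)$ under $P_{f_u}$. Then (4.5) gives $\Phi(\epsilon)-1/2=O(\epsilon^{1+1/(2\alpha)})$, which is false as $\epsilon\downarrow0$. This proves the second assertion.

Now let $W$ be a centred Gaussian process whose covariance has eigenvalues $\lambda_j$ and eigenfunctions $e_j$. If $\operatorname{var}W(x)=0$, the coverage at $f=0$ is one. Otherwise the posterior variance of $W(x)$ and the sampling variance of $\hat f(x)$ in model (1.2) are

$$\sigma_n^2=\sum_j\frac{\lambda_je_j(x)^2}{1+n\lambda_j},\qquad s_n^2=\sum_j\frac{n\lambda_j^2e_j(x)^2}{(1+n\lambda_j)^2},$$

as in Knapik et al. (2011). Exact limiting coverage at $f=0$ forces $s_n/\sigma_n\to1$. Comparing terms shows that $\sigma_{n-1}^2-\sigma_n^2\ge s_n^2/n$. Thus $\sigma_{n-1}^2/\sigma_n^2\ge1+(1-o(1))/n$, and so $\sigma_n\le n^{-1/2+o(1)}$.

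Take $u=n^{-\rho}$ with $\alpha/(2\alpha+1)<\rho<1/2$, an integer $K>1/\eta$, and $\epsilon$ so small that the functions $k\epsilon f_u$, $1\le k\le K$, have norm at most $L$. As in (4.5), their laws are within $o(1)$ of $P_0$. Uniformly exact coverage would therefore give $P_0(k\epsilon u\in C_\eta(x))\to\eta$ for each $k$. These $K$ events are eventually disjoint, because $C_\eta(x)$ has length $o(u)$. This contradicts $K\eta>1$. ∎

For bands we use three published results on rectangles in $\mathbb R^D$, $D\ge3$. Let $G$ be a centred Gaussian vector whose coordinates have variances at least $b_0>0$. The constants in the following statements depend only on $b_0$.

- **Normal approximation** (Chernozhukov et al., 2017, Proposition 2.1). Let $X=X_1+\dots+X_N$, $N\ge4$, have independent centred summands and the same covariance as $G$. Suppose that for some $\epsilon\ge N^{-1/2}$ and all $i,l$,
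$$\sum_i\mathrm E|X_{il}|^3\le\epsilon,\qquad\sum_i\mathrm EX_{il}^4\le\epsilon^2,\qquad\mathrm Ee^{|X_{il}|/\epsilon}\le2.$$
Then the probabilities of any rectangle under $X$ and $G$ differ by $O((\epsilon^2\log^7(DN))^{1/6})$.
- **Gaussian comparison** (Chernozhukov et al., 2022, Proposition 2.1). If the covariance of a centred Gaussian vector $G'$ differs entrywise from that of $G$ by at most $\Delta$, then their probabilities of any rectangle differ by $O(\sqrt\Delta\,\log D)$.
- **Nazarov's inequality** (Chernozhukov et al., 2017, Lemma A.1). Moving each face of a rectangle by at most $\epsilon$ changes its probability under $G$ by $O(\epsilon\sqrt{\log D})$.

The last two are stated in the references for one-sided rectangles. The forms above follow by applying them to $(G,-G)$.

**Proof of Theorem 1.2.** Take $m_j\asymp j^{4/\kappa}$, so that $\delta\asymp(\log n)^{-4}$. We begin with model (1.2).

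*Discretisation.* Let $X$ be any of the three processes (3.5). By Lemma 3.1(v), there is a constant $K$ such that the levels above $j_1=\lceil K\log n\rceil$ contribute $O(n^{-2})$ in expected supremum norm. By (3.2), the derivative in $x$ of the remaining sum has expected supremum norm $O(n^{K'})$ for some $K'$.

Take a grid of mesh $n^{-K'-2}$ in $[0,1]$, and let $X^*(r,x)$ be the sum over $j\le j_1$, evaluated at the grid point nearest to $x$. Markov's inequality gives

$$P\big(\sup_z|X(z)-X^*(z)|>1/n\big)\lesssim1/n.\tag{4.6}$$

We view $X^*$ as a random vector. Its dimension and its number of summands are bounded by a power of $n$.

*Approximation on the grid.* By Lemma 3.1(ii), the sampling covariance of $X^*$ is $\Gamma+O(\delta)$ entrywise. An entry of its posterior covariance is

$$\sum w_{jk}(z)w_{jk}(z')\,\mu_{jk}'(y_{jk}).$$

Under $P_f$ this has mean $\Gamma(z,z')+O(\delta)$. By Lemma 3.1(iii), its independent summands are $O(\delta^2)$ and its variance is $O(\delta^2)$. Bernstein's inequality and a union bound show that, with probability tending to one, all entries equal $\Gamma+O(\delta\log n)$. In particular, the variances are bounded away from zero by Lemma 3.1(i).

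By (3.6) and Lemma 3.1(iii), the normal approximation applies with $\epsilon$ a multiple of $\delta$. This holds both under $P_f$ and, on the event just described, conditionally on $Y$. Combining it with the Gaussian comparison, we find that both laws of $X^*$ agree with $\mathcal N(0,\Gamma)$ on all rectangles, up to

$$O\big((\delta^2\log^7n)^{1/6}+(\delta\log^3n)^{1/2}\big)=o(1).$$

For $G_n$, the law of $X^*$ is exactly $\mathcal N(0,\Gamma)$.

*From rectangles to bands.* Given $B\in\mathcal B$, divide its bounds by $\nu_r$. On each grid cell take the supremum of the lower bound and the infimum of the upper bound. This defines a rectangle. If a process is uniformly within $\epsilon$ of $X^*$, then the event that it satisfies the bounds of $B$ lies between the two events that $X^*$ belongs to this rectangle, shrunk or enlarged by $\epsilon$.

Take $\epsilon=1/\log n$. This covers the error in (4.6) and the bias in Lemma 3.1(iv). By Nazarov's inequality, the two rectangles have Gaussian probabilities that differ by $O((\log n)^{-1/2})$. Since $G_n$ is symmetric, both approximations in the theorem follow for model (1.2).

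The same $\epsilon$ also covers the difference $\hat f_1-\hat f_2$ in Lemma 4.1. Together with the total variation bound of that lemma, this gives both approximations for model (1.1).

*Coverage and width.* Let $F_n$ be the distribution function of $\sup_{I_n}|G_n^{(r)}|$. It is positive and log-concave on $(0,\infty)$, because $G_n$ is a centred Gaussian element of $C^R[0,1]$. Also $F_n(0)=0$ by Lemma 3.1(i). Hence $F_n$ is continuous.

Fix a small $\epsilon>0$. By the first approximation, with probability tending to one,

$$F_n^{-1}(\eta-\epsilon)\le\hat\rho_n\le F_n^{-1}(\eta+\epsilon).$$

By the second, the coverage lies within $\epsilon+o(1)$ of $\eta$. Finally, Markov's inequality and Lemma 3.1(v) give $F_n^{-1}(\eta+\epsilon)=O(m_J\sqrt J\,\nu_r)$. The bound on $\hat\rho_n$ now follows from (3.4). ∎
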